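# On cointegration for bivariate circular long-memory time series: a phase transition at Diophantine slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression of one circular time series on another, where the unwrapped predictor is an integrated Gaussian process and the errors form an independent Gaussian process with long memory. The regression function is a straight line plus an unknown smooth periodic function. On the real line, the slope can be estimated faster than $n^{-1/2}$ at every noise level. We show that on the circle this depends on the noise level and on the arithmetic of the slope. Let the slope range over a fixed bounded Diophantine class of positive measure. At sufficiently low noise, a multiscale estimator of the slope is asymptotically equivalent to least squares applied to the unobserved unwrapped series. At sufficiently high noise, the minimax rate is exactly $n^{-1/2}$, and the regression function cannot be estimated consistently at any point. By contrast, if the periodic part is known, a rational slope can be distinguished from its neighbours at the fast rate at every noise level. The two noise thresholds depend on the class and are not shown to coincide.

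**Keywords** Circular time series · Cointegration · Long-range dependence · Phase unwrapping · Diophantine approximation · Filter stability

## 1 Introduction

Pairs of persistent angular series occur as wind directions at neighbouring stations and as phases of coupled oscillators. For regression with an angular response see Gould (1969), and for circular time series see for instance Fisher and Lee (1994) and Beran and Ghosh (2020). Beran, Steffens and Ghosh (2022) study nonparametric regression of one stationary circular long-memory series on another. Their rates agree with those of Mielniczuk and Wu (2004) for real-valued data. Under conditions on the memory parameters, the leading error is one random rotation of order $n^{H_Z-1}$, where $H_Z$ is the Hurst parameter of the errors.

On the real line, an integrated predictor makes the slope of a linear relation estimable faster than $n^{-1/2}$. This superconsistency underlies the theory of cointegration (Engle and Granger 1987; Stock 1987; for long memory, Robinson and Marinucci 2001). Østergaard et al. (2017) and Dahlhaus et al. (2018) apply that theory to angles, working with unwrapped phases. However, angles sampled in discrete time do not reveal how many turns were made between observations. With Gaussian increments, the usual unwrapping rule miscounts at a positive fraction of all time points. We ask whether superconsistency survives when only the angles are observed.

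Measuring angles in turns, we consider

$$\psi_t=X_t \bmod 1,\qquad \vartheta_t=[\mu(X_t)+\sigma Z_t]\bmod 1,\qquad \mu(x)=\alpha+\beta x+g(x). \tag{1}$$

Here $X_t$ is an integrated Gaussian process, $Z_t$ is an independent stationary Gaussian long-memory process, and $g$ is smooth and periodic. The regression function of Beran et al. (2022) is not required to close up after one turn. Model (1) continues such a function through the cut by $\mu(x+1)=\mu(x)+\beta$.

If $q$ turns are miscounted, all later residuals are rotated by $q\beta \bmod 1$. Large miscounts are rare, but for irrational $\beta$ some of them are almost invisible. We show that this competition produces a phase transition. For slopes in a fixed bounded Diophantine class and small $\sigma$, wrapping costs nothing asymptotically for the slope (Theorem 1). For the same class and large $\sigma$, the information about the slope is $O(n)$ and the information about the intercept stays bounded (Theorem 2). For testing a rational slope with $g$ known, no such loss occurs (Theorem 3).

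We are not aware of earlier rate results for (1). Romanov and Ordentlich (2021) study unwrapping of independent Gaussian vectors, and Garban and Sepúlveda (2020) prove a phase transition for unwrapping the planar Gaussian free field. Rebeschini and van Handel (2015) obtain a phase transition for an infinite-dimensional filter. Our lower bound also rests on filter stability, but for a signal on the circle. The general stability theorem of van Handel (2009) does not apply, since this signal is not ergodic in total variation.

Several ideas are borrowed. Resolving integer ambiguities with a second phase is classical in interferometry (Cheng and Wyant 1984). Correcting isolated errors scale by scale follows Gács (1986). The transition was suggested by that of Aubry and André (1980) for quasi-periodic operators, and the induction in Lemma 3 is in the spirit of Dinaburg and Sinai (1975) and Fröhlich and Spencer (1983). No theorem from these works is used.

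Section 2 defines the model and the estimator. Section 3 states the results, and Sect. 4 describes their limits. All proofs are in the Appendix.

## 2 Definitions

### 2.1 The model

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$, and write $e(x)=\exp(2\pi \mathrm i x)$ and $\Delta x_t=x_t-x_{t-1}$. We observe $(\psi_t,\vartheta_t)$, $0\le t\le n$, from (1). The following assumptions hold throughout.

- **(A1)** $\xi_t$ and $Z_t$ are independent centred stationary Gaussian processes with spectral densities
$$f_\xi(\lambda)=|\lambda|^{1-2H_X}f_\xi^*(\lambda),\qquad f_Z(\lambda)=|\lambda|^{1-2H_Z}f_Z^*(\lambda),$$
where $\frac12\le H_X<1$, $\frac12<H_Z<1$, and $f_\xi^*,f_Z^*$ are positive and continuous on $[-\pi,\pi]$.
- **(A2)** $X_0=0$, $X_t=\xi_1+\dots+\xi_t$, and $\sigma>0$ does not depend on $n$.
- **(A3)** $g$ is infinitely differentiable, has period 1, and $\int_0^1g=0$.

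For $\kappa,B>0$ and $\tau\ge1$, define the Diophantine class

$$\mathcal D=\{\beta\in[-B,B]:\ |q\beta|_{\mathbb T}\ge\kappa q^{-\tau}\text{ for all integers }q\ge1\}.$$

If $\tau>1$, then $[-B,B]\setminus\mathcal D$ has measure $O(\kappa)$. Thus almost every slope belongs to such a class.

Our benchmark is the infeasible least squares line $\alpha_n^*+\beta_n^*x$ through the points $(X_t,\alpha+\beta X_t+\sigma Z_t)$. It uses the unwrapped series and the true $g$. Set

$$r_n=n^{1+H_X-H_Z},$$

and note that $r_n/\sqrt n\to\infty$.

### 2.2 Multiscale estimation of the regression function

The tuning constants are integers $m,Q_0\geq1$ and a number $\eta\in(0,1/24]$. Put $M=2^m$, $N=2M$ and $Q_j=16^jQ_0$. Let $L=N^J$ be the largest power of $N$ not exceeding $n^\eta$. Undefined statistics are set to zero.

*Periodic part.* Let $u_0=\sqrt2$ and

$$\hat m(x)=\sum_{|k|,|l|\le L}\frac1n\sum_{t=1}^n e\big(\Delta\vartheta_t+k(x-\psi_{t-1})+l(u_0-\Delta\psi_t)\big).$$

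Let $a_k$ be the Fourier coefficients of a continuous version of $(2\pi)^{-1}\arg\hat m$ on $[0,1]$. For $1\le k\le L$, round the real and imaginary parts of $a_k/(e(ku_0)-1)$ to the grid $L^5n^{-1/2}(\mathbb Z+\Upsilon)$, where $\Upsilon$ is an independent uniform variable on $[0,1]$. Let $\hat g_n$ be the real trigonometric polynomial with mean zero and these coefficients. The rounding makes $\hat g_n$ essentially independent of the data (for this device see Impagliazzo et al. 2022).

*Pilot slope.* Put $\vartheta'_t=\vartheta_t-\hat g_n(\psi_t)$. Let $C_\pm$ and $C_0$ be the sample means of $\cos2\pi(\Delta^2\vartheta'_t\pm\Delta^2\psi_t)$ and $\cos(2\pi\Delta^2\psi_t)$. Define

$$\tilde\beta_n=\frac{\log(C_+/C_-)}{4\log C_0}.$$

Let $b$ be the point of $n^{-1/4}\mathbb Z$ nearest to $\tilde\beta_n$, and write $h_b(x,y)=y-bx$.

*Unwrapping.* Discard fewer than $L$ final observations, so that $L$ divides the sample size. Lift the points $(\psi_t,\vartheta_t')$ to $\tilde W_t^{(0)}\in\mathbb R^2$ so that the first has abscissa 0 and consecutive differences lie in $[-\frac12,\frac12)^2$. For $j=0,\dots,J$, carry out two operations.

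1. *Gluing.* Keep the first point of $\tilde W^{(j)}$. Replace each difference $d$ of consecutive points by $d-(k,l)$, where $(k,l)\in\mathbb Z^2$ minimizes $|h_b(d-(k,l))|$ subject to $|k|\le Q_j$. Call the resulting sequence $\hat W^{(j)}$.
2. *Averaging* (if $j<J$). Cut $\hat W^{(j)}$ into groups of $N$ consecutive points. In each group, select the first or the second half, whichever has the smaller range of $h_b$. The means of the selected halves form $\tilde W^{(j+1)}$.

Finally, let $\hat\alpha_n+\hat\beta_nx$ be the least squares line through the points $\hat W^{(J)}_i$, and put $\hat\mu_n(x)=\hat\alpha_n+\hat\beta_nx+\hat g_n(x)$.

## 3 Asymptotic results

We start with the benchmark and the pilot estimators. KL denotes Kullback–Leibler divergence.

**Lemma 1** *For every $\sigma>0$, we have $\beta_n^*-\beta=O_p(r_n^{-1})$ and $\alpha_n^*-\alpha=O_p(n^{H_Z-1})$. The KL divergence between the laws of the unwrapped data for slopes $\beta$ and $\beta'$, with the same $\alpha$ and $g$, is at most $Cr_n^2(\beta-\beta')^2$.*

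**Lemma 2** *For every $\sigma>0$, the following holds uniformly in $\alpha$ and $|\beta|\le B$. With probability tending to one, $\hat g_n$ equals a function $g^\Upsilon$ that does not depend on the data and satisfies $\|g-g^\Upsilon\|_\infty\le CL^6n^{-1/2}$. Moreover, $\tilde\beta_n-\beta=O_p(n^{-1/2})$.*

At low noise the benchmark is attained.

**Theorem 1** *Suppose that (A1) to (A3) hold, and fix $\mathcal D$ and $\varepsilon\in(0,1)$. There are tuning constants and $\sigma_0>0$, depending only on $\kappa,\tau,\varepsilon,f_\xi,f_Z$, such that for each $\sigma\le\sigma_0$, uniformly in $\alpha$ and $\beta\in\mathcal D$,*

$$\hat\beta_n-\beta_n^*=O_p\big(n^{-H_X-1/2+\varepsilon}\big), \tag{2}$$

$$|\hat\alpha_n+K_n\beta-\alpha_n^*|_{\mathbb T}+\|\hat g_n-g\|_\infty=O_p\big(n^{-1/2+\varepsilon}\big). \tag{3}$$

*Here $K_n$ is a random integer with $\limsup P(K_n\ne0)\le\varepsilon$. In particular, if $\varepsilon<H_Z-\frac12$, then $r_n(\hat\beta_n-\beta_n^*)\to_p0$.*

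**Remark 1** The increments $\xi_t$ need not be small, so the initial lift may be wrong at most time points. The integer $K_n$ accounts for turns miscounted near $t=0$, and it cannot be removed. Indeed, adding 1 to $\xi_1$ and $\beta/\sigma$ to $Z_0$ is a Cameron–Martin shift. Hence the intercepts $\alpha$ and $\alpha+\beta$ generate equivalent laws for the infinite sequence of angles.

**Remark 2** Let $\varepsilon<H_Z-\frac12$. On $\{K_n=0\}$, uniformly for $|x|\le Cn^{H_X}$,

$$\hat\mu_n(x)-\mu(x)=(\alpha_n^*-\alpha)+(\beta_n^*-\beta)x+o_p(n^{H_Z-1})\pmod 1 .$$

Thus the random rotation of Beran et al. (2022) is replaced by a random straight line.

For fixed $g$ and $\sigma$, let $P^n_{\alpha,\beta}$ be the law of the observed angles, and put $\bar P^n_\beta=\int_0^1P^n_{\alpha,\beta}\,d\alpha$.

**Theorem 2** *Suppose that (A1) to (A3) hold, and fix $\mathcal D$. There are $\sigma_1,C<\infty$, depending only on $\kappa,\tau,f_\xi,f_Z$, such that the following holds for all $\sigma\ge\sigma_1$, all $n$ and all $\beta,\beta'\in\mathcal D$.*

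*(i) $\frac16\bar P^n_\beta\le P^n_{\alpha,\beta}\le\frac92\bar P^n_\beta$ for every $\alpha$.*

*(ii) $\mathrm{KL}(\bar P^n_\beta,\bar P^n_{\beta'})\le Cn(\beta-\beta')^2$.*

*(iii) For every statistic $\hat\theta$, every $0\le t\le n$ and every $a>0$,*

$$\inf_\alpha P_{\alpha,\beta}\big(|\hat\theta-\mu(X_t)|_{\mathbb T}\le a\big)\le9a .$$

*The same bound holds with $\mu(x)$ in place of $\mu(X_t)$, for any fixed $x$.*

Part (iii) applies even if $\beta$, $g$, $\sigma$ and both spectral densities are known.

Call $a_n$ the minimax rate if some estimator has error $O_p(a_n)$ uniformly in the parameters, and none has error $o_p(a_n)$ uniformly.

**Corollary 1** *Suppose that $\mathcal D$ has positive Lebesgue measure, and take $\varepsilon<H_Z-\frac12$ in Theorem 1. For each $g$, the minimax rate for $\beta\in\mathcal D$ is*

$$n^{-(1+H_X-H_Z)}\quad\text{if }\sigma\le\sigma_0,\qquad\qquad n^{-1/2}\quad\text{if }\sigma\ge\sigma_1 .$$

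*Both rates are attained without knowledge of $\alpha$ and $g$, and neither improves if $\alpha$ and $g$ are known.*

**Example 1** If $H_X=H_Z$, the rate drops from $n^{-1}$ to $n^{-1/2}$. For a random walk predictor and $H_Z=3/4$, it drops from $n^{-3/4}$ to $n^{-1/2}$.

Rational slopes behave differently.

**Theorem 3** *Suppose that (A1) to (A3) hold, $g$ is known, $\sigma>0$ is arbitrary and $\beta$ is rational. If $r_n|\beta_n-\beta|\to\infty$, there are tests of $\beta$ against $\beta_n$ whose error probabilities tend to zero, uniformly in the intercept.*

**Remark 3** In Theorem 2, the Diophantine condition cannot be weakened to irrationality. Fix $\sigma$ and rationals $d_n$ with $r_nd_n\to\infty$ and $\sqrt n\,d_n\to0$. The total variation distance between $\bar P^n_\beta$ and $\bar P^n_{\beta+d_n}$ is continuous in $\beta$. The set where its upper limit is 1 is therefore a $G_\delta$ set, and by Theorem 3 it contains $\mathbb Q$. By Baire's theorem it contains irrationals in every interval.

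## 4 Final remarks

Data with a larger $\sigma$ can be simulated from data with a smaller one by adding an independent multiple of a copy of $Z$. Hence, in the setting of Corollary 1, there is a critical value $\sigma_c\in[\sigma_0,\sigma_1]$ below which the rate $r_n^{-1}$ is attainable and above which it is not.

We do not determine $\sigma_c$, exclude intermediate rates just above it, or decide whether it really depends on $\mathcal D$. The tuning constants in the proof are chosen for simplicity and are not practical recommendations. Dependence between $\xi$ and $Z$ is not treated.

## 5 Appendix: proofs

### 5.1 Preliminaries

Constants $c,C$ do not depend on $n$, $\alpha$ or $\beta$. We use four standard consequences of (A1).

**(P1)** Both spectral densities are bounded below. We may therefore write $\xi=\xi'+\xi''$ and $Z=Z'+Z''$ with four independent Gaussian processes, where $\xi'$ and $Z'$ are iid $N(0,s_0^2)$ and $s_0>0$.

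**(P2)** The covariance matrices of $n$ consecutive values of $\xi$ and $Z$ have norms $O(n^{2H_X-1})$ and $O(n^{2H_Z-1})$. The processes $\Delta\xi$ and $\Delta Z$ have bounded spectral densities. For a Gaussian vector with covariance $\Sigma$, the Poincaré inequality gives $\operatorname{var}F\le\|\Sigma\|\,E|\nabla F|^2$.

**(P3)** We have $\operatorname{var}X_n\sim cn^{2H_X}$, and $X_{[n\cdot]}/(\operatorname{var}X_n)^{1/2}$ converges weakly to a fractional Brownian motion $\mathbb B$ (Taqqu 1975). So $S_n=\sum(X_t-\bar X)^2$ has exact order $n^{1+2H_X}$ in probability.

**(P4)** For a spectral density comparable to $|\lambda|^a$ with $|a|<1$, the past and the future are at a positive angle (Helson and Szegő 1960). Hence there is $\varrho\in(0,1)$ bounding all correlations between linear functions of $(\xi,Z)$ on two disjoint time intervals. For arbitrary functions $F,F'$ of $(\xi,Z)$ on two such intervals, hypercontractivity (Nelson 1973) gives

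$$E|FF'|\le\|F\|_{1+\varrho}\|F'\|_{1+\varrho}. \tag{4}$$

We put $\gamma=2/(1+\varrho)>1$.

**Proof (of Lemma 1)** Given $X$, the variance of $\beta_n^*$ is at most $Cn^{2H_Z-1}/S_n$. Also $\alpha_n^*-\alpha=\sigma\bar Z-(\beta_n^*-\beta)\bar X$. This gives both rates.

The divergence equals $(\beta-\beta')^2E[X^\top\Sigma_Z^{-1}X]/(2\sigma^2)$. Extend $(X_0,\dots,X_n)$ by zero to a sequence $x$ on $\mathbb Z$. Since $|\lambda|^{2H_Z-1}\le C\sum_{k\ge1}k^{-2H_Z}|1-e^{\mathrm ik\lambda}|^2$,

$$X^\top\Sigma_Z^{-1}X\le C\int\frac{|\hat x|^2}{f_Z}\le C\sum_{k\ge1}k^{-2H_Z}\sum_t(x_{t+k}-x_t)^2 .$$

The inner sum has expectation at most $C\min(k,n)n^{2H_X}$. Summing over $k$ gives $Cr_n^2$. $\square$

**Proof (of Lemma 2)** Let $F_t$ be a function of $Z,\xi_{t-1},\xi_t$ with $|F_t|\le1$, and let $k\ne0$ be an integer. Integrating out $\xi'_{s+1},\dots,\xi'_{t-2}$ gives $|E[F_t\bar F_se(k(X_t-X_s))]|\le Ce^{-c(t-s)}$ for $s\le t$. Hence

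$$\Big\|n^{-1}\sum_tF_t\,e(kX_t)\Big\|_2\le Cn^{-1/2}. \tag{5}$$

Let $w$ be the complex measure on $\mathbb T^2$ with masses $n^{-1}e(\beta\xi_t+\sigma\Delta Z_t)$ at the points $(\psi_{t-1},\Delta\psi_t)$. By (5), its Fourier coefficients satisfy $\|w_{k,l}\|_2\le Cn^{-1/2}$ for $k\neq0$. Integrating out $\xi'_s,\xi'_t$ gives $\|w_{0,l}\|_2\le n^{-1/2}+e^{-c(l-\beta)^2}$.

Put $\chi_n(u)=\sum_{|l|\le L/2}w_{0,l}e(lu)$ and $\Gamma(x,u)=e(g(x+u)-g(x))$. Then $\hat m$ is a partial Fourier sum of $\Gamma w$, evaluated at $u=u_0$. Every Fourier coefficient of $w-\chi_n(u)\,dx\,du$ has $L^2$ norm $O(n^{-1/2})$, and those of $\Gamma$ decay faster than any power. Therefore

$$\sup_x|\hat m(x)-\chi_n(u_0)\Gamma(x,u_0)|=O_p(L^2n^{-1/2}).$$

By (P2) and the bound on $w_{0,l}$, the factor $\chi_n(u_0)$ converges in probability, uniformly in $\beta$, to a fixed positive multiple of

$$\sum_l\exp\{-2\pi^2(l-\beta)^2\operatorname{var}\xi_1\}\,e(lu_0).$$

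By Jacobi's triple product this theta function does not vanish, since $e(u_0)\ne-1$. By continuity it is bounded away from zero for $|\beta|\le B$.

Since $|e(ku_0)-1|\ge c/|k|$, the numbers being rounded differ from the Fourier coefficients of $g$ by $O_p(L^3n^{-1/2})$, uniformly in $k$. Define $g^\Upsilon$ by rounding the true coefficients instead. Given the data, the probability that one of the $2L$ roundings differs is $O_p(L^{-1})$. Moreover, the Fourier coefficients of $g^\circ=g-g^\Upsilon$ have absolute sum at most $CL^6n^{-1/2}$. This proves the first claim.

Suppose first that $g^\circ=0$. With $v_1=\operatorname{var}\Delta\xi_1$ and $v_2=\operatorname{var}\Delta^2Z_1$,

$$EC_0=e^{-2\pi^2v_1},\qquad EC_\pm=e^{-2\pi^2\{v_1(\beta\pm1)^2+\sigma^2v_2\}} .$$

The variances are $O(1/n)$ by (P2), so the delta method gives the second claim. In general, expand the cosines in $\Delta^2g^\circ(X_t)$. The linear term is $O_p(L^6/n)$ by (5), because $\int g^\circ=0$. The remainder is $O(L^{12}/n)=O(n^{-1/2})$. $\square$

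### 5.2 Low noise

**Proof (of Theorem 1)** Take $\eta=\varepsilon/24$. By Lemma 2 we may condition on $\Upsilon$, replace $\hat g_n$ by $g^\Upsilon$, and replace $b$ by one of at most three fixed numbers within $n^{-1/4}$ of $\beta$. The input of the unwrapping procedure is then $W_t=(X_t,Y_t)$ modulo $\mathbb Z^2$, where

$$Y_t=\alpha+\beta X_t+g^\circ(X_t)+\sigma Z_t .$$

In Steps 2 and 3 we take $g^\circ=0$. Step 4 removes this restriction.

*Step 1: ideal points.* Put $\delta_j=\kappa Q_{j+1}^{-\tau}/7$. Since $\beta\in\mathcal D$,

$$|h_\beta(k,l)|\ge7\delta_j\quad\text{for }(k,l)\in\mathbb Z^2\setminus\{0\},\ |k|\le Q_{j+1}. \tag{6}$$

We shall choose $M\ge60\cdot16^\tau$. By induction, every candidate difference in the gluing at level $j$ has abscissa at most $B_j=2Q_0(4N)^j$ in modulus. Glued differences also satisfy $|h_b|\le\frac12$. Now $B_J\le2Q_0L^2$, $\delta_J\ge\delta_0/L$ and $L^3\le n^{1/8}$. So for large $n$ and all $j\le J$,

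$$|h_b(x,y)-h_\beta(x,y)|\le\delta_j\quad\text{whenever }|x|\le NB_j. \tag{7}$$

Ties in the procedure have probability zero. Indeed, by (6) and (7), distinct candidate corrections have distinct values of $h_b$. Any tie therefore forces one of finitely many nonzero linear combinations of the $Y_t-bX_t$ into a fixed countable set.

The $i$th point at level $j$ corresponds to a block of $N^j$ consecutive times. We define an *ideal point* $W_i^{(j)}$ for each block, such that the *offset* $\omega_i^{(j)}=\hat W_i^{(j)}-W_i^{(j)}$ belongs to $\mathbb Z^2$. Start with $W^{(0)}_t=W_t$. For each group at level $j$, let $\omega$ be the offset shared by a strict majority of the selected half. If there is none, let $\omega$ be the offset at the outer end of that half. Then put $W^{(j+1)}=\tilde W^{(j+1)}-\omega$.

Suppressing the level, define

$$\zeta_i=h_\beta(W_i)-\alpha,\qquad (k_i,l_i)=(\tilde W_{i+1}-W_{i+1})-(\tilde W_i-W_i).$$

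We call $(k_i,l_i)$ the *slip* on edge $i$, the edge joining blocks $i$ and $i+1$. The following properties hold almost surely at level 0 and are preserved by both operations.

- The ideal point is a function of the $W_t$ in its block. This function commutes with translations and with $W\mapsto-W$, and is invariant under time reversal of the block.
- The slip is a translation invariant function of the $W_t$ in its two blocks. It changes sign under $W\mapsto-W$ and under time reversal.

When $g^\circ=0$, it follows that $(\zeta_i,k_i)$ is stationary in $i$ and that $\zeta_i$ is symmetrically distributed. Moreover, (4) applies to disjoint runs of blocks and to non-adjacent edges.

*Step 2: slips become rare.* Put $w_j=w_0N^{-2j/\eta}$. We claim that, for suitable constants and all $j\le J$,

$$P\big(|\zeta_i^{(j)}|>x\delta_j\big)\le6w_j^{x^2}\quad(0<x\le1),\qquad E\big|k_i^{(j)}/Q_j\big|^p\le w_j. \tag{8}$$

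The constants are chosen in this order: $m$ large, $p$ large, $w_0$ small, $Q_0$ large, $\sigma_0$ small. The last two choices give (8) for $j=0$, since $|k_t^{(0)}|\le|\xi_{t+1}|+\frac12$ and $\zeta_t^{(0)}=\sigma Z_t$.

Assume (8) at level $j$. Call a block *regular* if $|\zeta_i|\le\delta_j$. Call edge $i$ *defective* if $|k_i|>Q_j$ or one of its two blocks is irregular. This has probability at most $13w_j$.

On a non-defective edge, subtracting the slip gives $|h_b|\le3\delta_j$. By (6) and (7), every other candidate gives $|h_b|\ge4\delta_j$. Hence $\omega_{i+1}=\omega_i$ on such an edge. On any edge, the abscissa of $\omega_{i+1}-\omega_i$ is at most $Q_jV_i$ in modulus, where

$$V_i=(1+|k_i|/Q_j)\,1\{\text{edge }i\text{ is defective}\},\qquad EV_i^p\le13\cdot2^pw_j .$$

Let $\Sigma$ be the sum of the $V_i$ over the edges within the union of two adjacent groups. Separating the largest term and its neighbours gives

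$$\Sigma\le3\max_iV_i+2N\max_{|i-i'|\ge2}(V_iV_{i'})^{1/2}.$$

Since $V_i$ is zero or at least 1, (4) gives $E(V_iV_{i'})^{p/2}\le(EV_i^p)^\gamma$ for $|i-i'|\ge2$. So, for large $p$ and then small $w_0$,

$$E(\Sigma/16)^p\le26N(3/4)^pw_j+C_{N,p}\,w_j^\gamma\le w_{j+1}/2. \tag{9}$$

The new slip is a difference of two offsets in these groups. Its abscissa is thus at most $Q_j\Sigma$ in modulus, which proves the second part of (8) at level $j+1$.

For the first part, let $\mathcal F$ be the event that a given group contains two non-adjacent defective edges, or that $\Sigma>16$ for this group and a neighbour. By (4) and (9),

$$P(\mathcal F)\le N^2(13w_j)^\gamma+w_{j+1}/2\le w_{j+1}.$$

Outside $\mathcal F$, one half of the group contains no defective edge, so its $h_b$-range is at most $3\delta_j$. The selected half therefore has $h_\beta$-range at most $4\delta_j$. For two regular blocks in it, $|h_\beta(\omega_i-\omega_{i'})|\le6\delta_j$, and the abscissa of $\omega_i-\omega_{i'}$ is at most $Q_{j+1}$ in modulus. By (6), $\omega_i=\omega_{i'}$.

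At most three blocks are irregular, so this common offset is the majority value $\omega$. Each irregular block of the selected half satisfies $|h_\beta(\hat W_i-\omega)-\alpha|\le5\delta_j$. Hence, outside $\mathcal F$,

$$|\zeta^{(j+1)}|/\delta_j\le\max(|\bar z'|,|\bar z''|)+15M^{-1}1\{\Sigma>0\}, \tag{10}$$

where $\bar z',\bar z''$ are the means of $z_i=\delta_j^{-1}\zeta_i1\{|\zeta_i|\le\delta_j\}$ over the two halves.

By symmetry and (8), $Ee^{tz_i}\le\exp\{c_*t^2/\log(1/w_j)\}$ for all real $t$, with an absolute constant $c_*$. By (4), averaging two such variables on disjoint intervals divides the constant in the exponent by $\gamma$. After $m$ doublings, $\bar z'$ and $\bar z''$ satisfy the same bound with $c_*\gamma^{-m}$. If $\gamma^m\ge32c_*16^{2\tau}$, then

$$P\big(|\bar z'|>16^{-\tau}x/2\big)\le2w_j^{2x^2}\le2w_{j+1}^{x^2},$$

and likewise for $\bar z''$. For $x\ge\frac12$, the last term of (10) is at most $16^{-\tau}x/2$. For $x<\frac12$, we use $P(\Sigma>0)\le26Nw_j\le w_{j+1}^{1/4}\le w_{j+1}^{x^2}$. Adding these probabilities and $P(\mathcal F)$, and recalling that $\delta_{j+1}=16^{-\tau}\delta_j$, completes the induction.

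*Step 3: the remaining errors average out.* At level $J$, let $\bar W_i=(\bar X_i,\bar Y_i)$ be the mean of $W_t$ over block $i$, and write

$$W_i^{(J)}-\bar W_i=(D_i,\ \beta D_i+R_i).$$

Each ideal point at level $j+1$ lies within $CB_j$ of an ideal point of its group. Hence $\|D_i\|_2+\|R_i\|_2\le CL^2$. We claim that, for every interval $I$ of blocks,

$$\Big\|\sum_{i\in I}R_i\Big\|_2\le CL^3(|I|\log n)^{1/2}. \tag{11}$$

By Step 1, $R_i$ is a function of the increments $(\xi_t,\Delta Z_t)$ inside block $i$, and it changes sign when their order is reversed. Reversal is an isometric involution of the Gaussian space $\mathcal H_i$ spanned by these increments. Let $\mathcal H_i^\pm$ be its eigenspaces. Then $E(R_i\mid\mathcal H_i^+)=0$.

An element $v_i\in\mathcal H_i^-$ has the form $\sum a_t\xi_t+\sum c_t\Delta Z_t$ with $\sum a_t=0$. By (P1), $\|v_i\|_2^2\ge c(|a|^2+L^{-2}|c|^2)$. Summation by parts writes $\sum a_t\xi_t$ as a combination of the $\Delta\xi_t$ in the block, with coefficient norm at most $L|a|$. Thus (P2) gives

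$$\Big\|\sum_iv_i\Big\|_2^2\le CL^2\sum_i\|v_i\|_2^2. \tag{12}$$

This inequality persists after tensoring with any Hilbert space.

Let $f_{i,k}\in\mathcal H_i^{\otimes k}$ be the $k$th Wiener chaos kernel of $R_i$. It is orthogonal to $(\mathcal H_i^+)^{\otimes k}$. It is therefore a sum of $k$ orthogonal tensors, the $r$th of which has its $r$th factor in $\mathcal H_i^-$. By (12),

$$\Big\|\sum_if_{i,k}\Big\|^2\le CkL^2\sum_i\|f_{i,k}\|^2 .$$

We use this for $k\le\log n/\log(1/\varrho)$. For larger $k$, the factor $CkL^2$ can be replaced by 2, because $|\langle f_{i,k},f_{i',k}\rangle|\le\varrho^k\|f_{i,k}\|\|f_{i',k}\|$ for $i\ne i'$. Summing over the chaoses proves (11).

*Step 4: restoring $g^\circ$.* Let $E_0$ denote expectation when $g^\circ=0$. Consider the law of the $W_t$ on a window of length $\ell$, and let $\Lambda$ be its density with respect to the law for $g^\circ=0$. Given $X$, this is a Gaussian shift, so (P1) gives

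$$E_0\Lambda^4\le\exp(C\ell\|g^\circ\|_\infty^2)\le\exp(C\ell L^{12}/n).$$

By Hölder's inequality, any function $F$ of a window of length at most $n/L^{12}$ satisfies $\|F\|_{3/2}\le C(E_0F^2)^{1/2}$. We draw three conclusions.

First, $w_J=O(n^{-2})$, so an edge at level $J$ is defective with probability $O(n^{-3/2})$. With probability tending to one, all offsets at level $J$ are therefore equal to the first one. Let $K_n$ be its abscissa. The distance bounds above give $K_n=O_p(L^2)$, and the moment bounds on $D_i,R_i$ remain valid.

Second, $K_n=0$ unless the first group at some level contains a defective edge. This event depends only on the first $L$ observations, for which $\Lambda\to1$ in $L^2$. Allowing for the three values of $b$, we get $\limsup P(K_n\ne0)\le39N\sum_jw_j\le\varepsilon$ for small $w_0$.

Third, cutting $I$ into $O(L^{12})$ windows and using (11) gives

$$\Big\|\sum_{i\in I}R_i\Big\|_{3/2}\le CL^9(|I|\log n)^{1/2}. \tag{13}$$

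*Step 5: least squares.* Put $\Theta(I)=\sum_{i\in I}(\bar X_i-\bar X_{\min I})R_i$. If $I$ is bisected into $I'$ and $I''$, then

$$\Theta(I)-\Theta(I')-\Theta(I'')=(\bar X_{\min I''}-\bar X_{\min I'})\sum_{i\in I''}R_i .$$

By (13) and Hölder's inequality, the right side has $L^1$ norm at most $CL^9(L|I|)^{H_X}(|I|\log n)^{1/2}$. There are $O(\log n)$ generations of bisections, and $H_X+\frac12\ge1$. Summing over them, and bounding the centring term by (13), we obtain

$$L\sum_i(\bar X_i-\bar X)R_i=O_p\big(L^{10}n^{H_X+1/2}\big). \tag{14}$$

For $t$ in block $i=i(t)$, put $X'_t=\bar X_i+D_i$. When all offsets agree,

$$\hat\beta_n-\beta=\frac{\sum_t(X'_t-\bar X')\{\sigma Z_t+g^\circ(X_t)+R_{i(t)}\}}{\sum_t(X'_t-\bar X')^2}.$$

Since $\sum(X'_t-X_t)^2=O_p(nL^4)$, the denominator is $S_n\{1+O_p(L^2n^{-H_X})\}$. In the numerator, the Cauchy–Schwarz inequality gives the following bounds.

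- Replacing $X'$ by $X$ in the $Z$ term costs $O_p(nL^2)$.
- The $g^\circ$ term is $O_p(L^6n^{H_X+1/2})$.
- The $R$ term differs from (14) by $O_p(nL^4)$.

The discarded observations contribute less than these amounts. Thus $\hat\beta_n-\beta_n^*=O_p(L^{10}n^{-H_X-1/2})$, which proves (2).

Finally, modulo 1,

$$\hat\alpha_n+K_n\beta=\alpha+\sigma\bar Z+\overline{g^\circ(X)}+\bar R-(\hat\beta_n-\beta)(\bar X'+K_n).$$

Compare this with $\alpha_n^*=\alpha+\sigma\bar Z-(\beta_n^*-\beta)\bar X$. By (13) and the bounds just obtained, the difference is $O_p(L^{10}n^{-1/2})$. Together with Lemma 2 this proves (3). $\square$

### 5.3 High noise

The main tool is a deterministic stability result. Let $P_t$ be convolution on $\mathbb T$ with a probability measure $\nu_t$ satisfying

$$1-|\hat\nu_t(q)|^2\ge c_1|q\beta|_{\mathbb T}^2\qquad(q\in\mathbb Z), \tag{15}$$

where $c_1>0$ and $\beta\in\mathcal D$. Let $\ell_t,\ell'_t$ be positive functions, which we identify with multiplication operators on $L^2(\mathbb T)$. For $s\le t$, put

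$$A_t=\ell_tP_t\ell'_t,\qquad U_{s,t}=\frac{A_t\cdots A_{s+1}}{\int A_t\cdots A_{s+1}1},\qquad u_{s,t}=U_{s,t}1,\qquad v_{s,t}=U_{s,t}^*1 .$$

Then $u_{s,t}$ and $v_{s,t}$ are probability densities, and

$$U_{s,t}=U_{r,t}U_{s,r}\Big/\int u_{s,r}v_{r,t}\qquad(s\le r\le t). \tag{16}$$

The factors $\ell'_t$ are included so that this class of products is closed under taking adjoints and reversing time.

For an operator $A$ with Fourier matrix $A(q,q')$, let $\|A\|_{[y]}$ be the supremum, over $|\operatorname{Re}z|\le y$, of the operator norm of the matrix $e^{z(q-q')}A(q,q')$. This norm is submultiplicative and invariant under adjoints. For diagonal matrices it equals the operator norm $\|A\|$. By the three lines theorem,

$$\|A\|_{[\theta y]}\le\|A\|^{1-\theta}\|A\|_{[y]}^\theta\qquad(0\le\theta\le1). \tag{17}$$

For a function $f$, let $|f|_{[y]}$ be the corresponding supremum of the $\ell^2$ norm of $e^{zq}\hat f(q)$. Then $|Af|_{[y]}\le\|A\|_{[y]}|f|_{[y]}$. Sobolev norms are denoted by $\|\cdot\|_{H^k}$.

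**Lemma 3** *There are $\epsilon_0\in(0,\frac12]$, an integer $k$ and a constant $C$, depending only on $c_1,\kappa,\tau$, with the following property. If $\|\ell_t-1\|_{[1]}\le\epsilon_0$ and $\|\ell'_t-1\|_{[1]}\le\epsilon_0$ for all $t$, then for all $s\le t$,*

$$\tfrac12\le u_{s,t},v_{s,t}\le\tfrac32,\qquad\|u_{s,t}\|_{H^{k+1}}\le C, \tag{18}$$

*and $\mathcal R_{s,t}f=U_{s,t}f-u_{s,t}\int fv_{s,t}$ satisfies*

$$\|\mathcal R_{s,t}f\|_2\le C(1+t-s)^{-2}\|f\|_{H^k}. \tag{19}$$

**Proof** Put $a=1/(8\tau)$ and fix an integer $G\ge20^{1/a}$. Let $T_j=T_0G^j$ and $y_j=20^{-j}$, so that $y_j\ge T_j^{-a}$. We prove by induction that, for $t-s\le T_j$,

$$\|U_{s,t}\|_{[y_j]}\le4,\qquad\|u_{s,t}-1\|_{[y_j]},\ \|v_{s,t}-1\|_{[y_j]}\le\tfrac12-2^{-j-2}. \tag{20}$$

We choose the integer $T_0$ large, and then $\epsilon_0$ so small that (20) holds for $j=0$. Constants in Steps 1 to 3 do not depend on $j$ or $T_0$. Assume (20) at level $j$, and write $T=T_j$, $y=y_j$ and $\Omega=T^{2a}$.

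*Step 1: dissipation.* Let $t-s=T$. Consider the Markov chain $x_s,\dots,x_t$ whose law is proportional to

$$dx_s\prod_{r=s+1}^t\ell'_r(x_{r-1})\,\nu_r(d(x_r-x_{r-1}))\,\ell_r(x_r).$$

The density of $x_r$ is proportional to $u_{s,r}v_{r,t}$, so it is bounded above and below. Likewise, the density of $(x_r,x_{r+1})$ with respect to $dx\,\nu_{r+1}(d(x'-x))$ is bounded below.

Put $F_r=u_{s,r}^{-1}U_{s,r}$ and $f_r=F_rf$. By (20), $\|F_r\|_{[y]}\le8$. The variables $f_r(x_r)=E[f(x_s)\mid x_r,\dots,x_t]$ form a reverse martingale. By (15), their variances $\mathcal V_r$ satisfy

$$\mathcal V_r-\mathcal V_{r+1}=E|f_r(x_r)-f_{r+1}(x_{r+1})|^2\ge c\big(\|f_r\|_2^2-\|P_{r+1}f_r\|_2^2\big)\ge c\sum_q|q\beta|_{\mathbb T}^2|\hat f_r(q)|^2. \tag{21}$$

The first inequality holds because $P_{r+1}f_r(x')$ is the best predictor of $f_r(x)$ under $dx\,\nu_{r+1}(d(x'-x))$.

We draw two consequences. First, splitting the nonzero frequencies at $\Omega$, and using $\Omega^{2\tau}=T^{1/2}$ and $y\Omega\ge T^a$, gives

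$$\mathcal V_r\le CT^{1/2}(\mathcal V_r-\mathcal V_{r+1})+Ce^{-2T^a}|f|_{[y]}^2 .$$

The mean of the martingale is $\int fv_{s,t}$. Iterating over the $T$ steps therefore yields

$$\|\mathcal R_{s,s+T}f\|_2\le Ce^{-T^a}|f|_{[y]}. \tag{22}$$

Second, let $\Pi$ be the Fourier projection onto the resonant frequencies $\{q:|q\beta|_{\mathbb T}<\kappa\Omega^{-\tau}/2\}$. Distinct resonant frequencies are more than $\Omega$ apart. Summing (21) gives

$$\frac1T\sum_{r=s}^{s+T-1}\|(I-\Pi)F_rf\|_2\le CT^{-1/4}\|f\|_2. \tag{23}$$

Both estimates also hold for the adjoint products.

*Step 2: the densities at the next scale.* Let $T<t-s\le GT$. Repeated use of (16) gives the crude bound $\|U_{s,t}\|_{[y]}\le K:=8^G$. With $r=t-T$,

$$d:=u_{s,t}-u_{r,t}=\mathcal R_{r,t}u_{s,r}\Big/\int u_{s,r}v_{r,t}.$$

By (22), $\|d\|_2\le CKe^{-T^a}$. Also $|d|_{[y]}\le2K$. Since $|\hat d(q)|^2\le\|d\|_2\,|d|_{[y]}e^{-y|q|}$, we get, for every $i\ge0$,

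$$\sum_q(1+|q|)^ie^{y|q|/4}|\hat d(q)|\le C_iK\,T^{a(i+1)}e^{-T^a/2}. \tag{24}$$

For $i=0$ and large $T_0$, this is at most $2^{-j-3}$. This proves the bound on $u_{s,t}$ in (20) at level $j+1$, and the bound on $v_{s,t}$ follows by taking adjoints. Schur's test now gives $\|U_{s,t}\|\le\frac32$ for $t-s\le GT$.

*Step 3: the operators at the next scale.* We show that $\|U_{s,t}\|_{[y/2]}\le1024$ for $t-s\le GT$. For $t-s\le2T$, (16) already gives the bound 32.

Otherwise take $s\le r<s+T$ and $t-T<r'\le t$. By (16),

$$U_{s,t}=F'_{r'}M_{r,r'}F_r,\qquad F'_{r'}=U_{r',t}v_{r',t}^{-1},\qquad M_{r,r'}=c_{r,r'}\,v_{r',t}U_{r,r'}u_{s,r},$$

with $0<c_{r,r'}\le4$. Here $\|F_r\|_{[y]},\|F'_{r'}\|_{[y]}\le8$, while $\|M_{r,r'}\|\le14$ and $\|M_{r,r'}\|_{[y]}\le9K$.

Average this identity over $r$ and $r'$. By (23) and its adjoint version, replacing $M_{r,r'}$ by $\Pi M_{r,r'}\Pi$ changes the average by at most $CT^{-1/4}$ in operator norm. The off-diagonal entries of $\Pi M_{r,r'}\Pi$ have $|q-q'|>\Omega$ and are bounded by $9Ke^{-y|q-q'|}$. Deleting them costs at most $CKT^ae^{-T^a}$.

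The resulting operator $\tilde U$ has diagonal middle factors, so $\|\tilde U\|_{[y]}\le8\cdot14\cdot8=896$. This bound does not involve $K$. By (17), for large $T_0$,

$$\|U_{s,t}\|_{[y/2]}\le896+\big\{\|U_{s,t}-\tilde U\|\,(K+896)\big\}^{1/2}\le1024 .$$

A second use of (17) gives $\|U_{s,t}\|_{[y/20]}\le(3/2)^{9/10}1024^{1/10}<4$. This completes the induction.

*Step 4: conclusion.* The pointwise bounds in (18) follow from (20). The right side of (24) is summable over $j$, so every Sobolev norm of $u_{s,t}$ is uniformly bounded.

For (19), it suffices to consider $T_j\le t-s<T_{j+1}$. We have $\mathcal R_{s,t}f=U_{s,t}f-u_{s,t}\int U_{s,t}f$, and $U_{r,t}$ maps $u_{s,r}$ to a multiple of $u_{s,t}$. So (16) gives $\|\mathcal R_{s,t}f\|_2\le C\|\mathcal R_{s,s+T_j}f\|_2$. Split $f$ at frequency $20^j$. The low part has $|\cdot|_{[y_j]}$-norm at most $3\|f\|_2$, and (22) applies to it. The high part has $L^2$ norm at most $20^{-jk}\|f\|_{H^k}$. Choosing $k$ with $20^k\ge G^2$ proves (19). $\square$

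**Proof (of Theorem 2)** We may subtract $g(\psi_t)$, so let $g=0$. Using (P1), reveal the $\sigma$-field $\mathcal G$ generated by $\xi''$, $Z''$ and $\xi'\bmod1$. These variables determine $\psi$, and their law does not depend on the parameters. It suffices to prove the theorem for the enlarged data.

Given $\mathcal G$, the $\xi_t$ are independent. Each takes two values at distance 1 with probability at least $c(s_0)>0$ each. Thus $x_t=\alpha+\beta X_t\bmod1$ is a random walk whose step distributions satisfy (15). Write $P_t^\beta$ for its transition operators.

The walk is observed with likelihoods $\ell_t(x)=\phi(\vartheta_t-\sigma Z''_t-x)$, where $\phi$ is the density of $\sigma Z_t'\bmod 1$. If $\sigma_1$ is large enough, then for all $\sigma\ge\sigma_1$ and all data,

$$\|\ell_t-1\|_{[1]}\le\sum_{q\ne0}\exp\big(|q|-2\pi^2\sigma^2s_0^2q^2\big)\le\epsilon_0 .$$

So Lemma 3 applies with $\ell_t'=1$, for every slope in $\mathcal D$.

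Let $\alpha$ be uniform, and set $P^\beta_0=P^\beta_1$; this extra step preserves the uniform law. The filter density of $x_t$ is $\pi_t^\beta=u_{-1,t}$. Given all the data, $x_t$ has density $u_{-1,t}v_{t,n}/\int u_{-1,t}v_{t,n}$, which lies in $[\frac16,\frac92]$ by (18). This proves (iii). For $t=0$, this density evaluated at $\alpha$ is the likelihood ratio of intercept $\alpha$ to the uniform mixture. This proves (i).

For (ii), run the filters for $\beta$ and $\beta'$ on the same data. Put $\delta=|\beta-\beta'|$ and $m_t=E(|\xi_t|\mid\mathcal G)$. The $q$th Fourier coefficients of the two step distributions differ by at most $2\pi|q|\delta m_t$. By (18),

$$\|(P_t^\beta-P_t^{\beta'})\pi_{t-1}^{\beta'}\|_{H^k}\le C\delta m_t. \tag{25}$$

The filter for $\beta$ maps a density $\pi$ at time $s$ to

$$\Phi_{s,t}\pi=u_{s,t}+\mathcal R_{s,t}\pi\Big/\int\pi v_{s,t}.$$

By (18) and (19), for densities in a bounded subset of $H^k$,

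$$\|\Phi_{s,t}\pi-\Phi_{s,t}\pi'\|_2\le C(1+t-s)^{-2}\|\pi-\pi'\|_{H^k}.$$

Multiplication by $\ell_s$ is bounded on $H^k$, and the normalizing constants are at least $\frac12$. So (25) gives $\|\pi_s^{\beta'}-\Phi_{s-1,s}\pi_{s-1}^{\beta'}\|_{H^k}\le C\delta m_s$, and both of these densities are uniformly bounded in $H^k$. Since $\pi_0^\beta=\pi_0^{\beta'}$, telescoping yields

$$\|\pi_t^{\beta'}-\pi_t^\beta\|_2\le C\delta\sum_{s=1}^t(1+t-s)^{-2}m_s. \tag{26}$$

The predictive density of $\vartheta_t$ is a translate of $\phi*P_t^\beta\pi_{t-1}^\beta$, and is at least $\frac12$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\bar P^n_\beta,\bar P^n_{\beta'})\le2\sum_{t=1}^nE\big\|P_t^\beta\pi_{t-1}^\beta-P_t^{\beta'}\pi_{t-1}^{\beta'}\big\|_2^2\le Cn\delta^2 .$$

The last step uses (25), (26) and $Em_s^2\le E\xi_1^2$. $\square$

**Proof (of Corollary 1)** The upper bounds follow from Theorem 1 and Lemmas 1 and 2. By Steinhaus's theorem, $\mathcal D$ contains pairs $\beta,\beta'$ at every sufficiently small distance.

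At distance $c/r_n$, with $c$ small, Lemma 1 and Pinsker's inequality show that every test has error probabilities summing to at least $\frac12$. At distance $cn^{-1/2}$ and for $\sigma\ge\sigma_1$, Theorem 2(ii) gives the same bound for $\bar P^n_\beta$ against $\bar P^n_{\beta'}$. By Theorem 2(i), the sum is then at least $\frac1{12}$ for any fixed $\alpha$. The usual two-point argument gives both lower bounds. $\square$

### 5.4 Rational slopes

**Proof (of Theorem 3)** Let $g=0$ and $\beta=p/q$. Let $A_1,A_2$ be the means of $e(q\vartheta_t-p\psi_t)$ over the two halves of the sample. The laws of $|A_1|$ and $|A_1-A_2|$ do not depend on $\alpha$. Put $R=Ee(q\sigma Z_0)>0$. Under slope $\beta_n$, conditioning on $X$ and using (P2) gives

$$A_j=R\,e(q\alpha)\,a_j+O_p(n^{H_Z-1})\qquad(j=1,2),$$

where $a_j$ is the corresponding mean of $e(q(\beta_n-\beta)X_t)$. Under slope $\beta$ the same holds with $a_j=1$. In that case $|A_1|\to_pR$ and $A_1-A_2=O_p(n^{H_Z-1})$.

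Put $\lambda_n=2\pi q(\beta_n-\beta)(\operatorname{var}X_n)^{1/2}$. By assumption, $|\lambda_n|n^{1-H_Z}\to\infty$. It suffices to consider subsequences along which $\lambda_n\to\lambda\in[-\infty,\infty]$.

If $|\lambda|=\infty$, then $E|a_1|^2\le Cn^{-2}\sum_{s,t}\exp\{-c\lambda_n^2|(t-s)/n|^{2H_X}\}\to0$. So $|A_1|$ separates the hypotheses.

If $\lambda=0$, then $(a_1-a_2)/(\mathrm i\lambda_n)$ converges in law to a nondegenerate normal variable. So $|A_1-A_2|$ separates them.

Otherwise, $(a_1-a_2)/2$ converges in law to

$$\Xi=\int_0^{1/2}e^{\mathrm i\lambda\mathbb B(t)}dt-\int_{1/2}^1e^{\mathrm i\lambda\mathbb B(t)}dt .$$

Write $\mathbb B(t)=\mathbb B^\circ(t)+\mathbb B(1)c(t)$, where $\mathbb B^\circ$ is independent of $\mathbb B(1)$ and $c(t)=\operatorname{cov}(\mathbb B(t),\mathbb B(1))$ is strictly increasing on $[0,1]$. Given $\mathbb B^\circ$, the variable $\Xi$ is the Fourier transform of a nonzero compactly supported measure, evaluated at $\lambda\mathbb B(1)$. This transform has only countably many zeros. Hence $\Xi\ne0$ almost surely, and $|A_1-A_2|$ again separates the hypotheses. $\square$
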